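\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\mtH}{{\mathcal{H}}}
\newcommand{\mtS}{{\mathcal{S}}}
\newcommand{\mtX}{{\mathcal{X}}}
\newcommand{\mtY}{{\mathcal{Y}}}
\newcommand{\mtU}{{\mathcal{U}}}
\newcommand{\mtE}{{\mathcal{E}}}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\E}{{\mathbb{E}}}

\begin{document}

\title{A Fair Coin and Two Likelihood Ratio Tests Suffice for Simple Hypothesis Testing with Any Finite Number of Decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A behavioral decision-maker can prefer an operating point that no likelihood ratio test (LRT) attains. With two hypotheses and two decisions, every such point is known to be reachable by randomizing between two LRTs. In this paper, it is proved that two LRTs suffice for any $M\geq2$ distinct simple hypotheses and any finite number of decisions, and that a fair coin can always be used to select between them. This covers every criterion that depends only on the conditional probabilities of the decisions. For $M=2$, each test assigns one interval of the likelihood ratio to each decision. For $M\geq3$, the tests may have to compare the likelihoods in successive stages. They are nonrandomized whenever ties have zero probability. The proof is based on the Borsuk--Ulam theorem and is not constructive. Two further results are derived for tie-free models. First, in a feedforward network with conditionally independent observations, independent randomizations and a binary final decision, all agents but one can employ nonrandomized LRTs, and the remaining agent needs one fair coin. Second, for two hypotheses and independent observations with mutually absolutely continuous laws, the joint distribution of the stopping time and the decision of any sequential rule is reproduced by a fair choice between two nonrandomized interval tests.
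\end{abstract}

\section{Introduction}\label{sec:Intro}

Under the Bayesian, minimax and Neyman--Pearson criteria, the search for an optimal decision rule can be confined to likelihood ratio tests (LRTs) \cite{Poor}. This reduction can fail for a human decision-maker. In prospect theory, probabilities and costs are perceived through nonlinear functions \cite{KT}, and the resulting \emph{behavioral risk} need not be monotone, convex or concave in the error probabilities \cite{NBV,GV}. Its minimizer can lie in the interior of the achievable set. A structural result for such criteria should therefore describe all achievable points. The basic question is how many LRTs must be combined for this purpose.

Gezici and Varshney \cite{GV} showed that two LRTs are enough when there are two hypotheses and two decisions. In that case, the achievable set is planar and its entire boundary is attained by LRTs, so it suffices to draw a chord through the desired point. However, many problems involve $N\geq3$ decisions. A person may report a confidence level, a sensor may send a multilevel message, and the outcome of a sequential test includes its stopping time. For $M$ hypotheses and $N$ decisions, the extreme points of the achievable set were characterized by Tsitsiklis \cite{Tsi}, and Carath\'eodory's theorem gives a randomization among $M(N-1)+1$ of them. For atomless observations, randomization can be removed altogether \cite{DWW}, but the resulting rule is not an LRT in general.

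For $N=M$, Dulek, Ozturk and Gezici \cite{DOG} obtained the bound $M(M-1)+1$ under an arbitrary criterion. They also obtained the bound two under the assumption that, for every choice of costs, the Bayes rule has ties with zero probability. For $M\geq3$, no model satisfies that assumption: if two decisions have zero costs and the others have nonnegative costs, then the first two are tied at every observation. A two-classifier representation for $N=M$ is also stated in \cite{Wang}. It is derived from the chord argument, and decisions with identical costs are not treated. Such decisions are the main difficulty. For $M=2$, the achievable set has dimension $2N-2$ and its boundary has dimension $2N-3$, whereas an LRT has only $N-1$ thresholds. Hence, for $N\geq3$, the ends of a chord need not correspond to LRTs.

In this paper, it is proved that a suitable chord exists for all $M\geq2$ and $N\geq2$, and that the desired point can be taken as its midpoint (Proposition~1). For $M\geq3$, LRTs are allowed to have several stages, which is shown to be unavoidable. For $M=2$, the two tests together have at most $2N-2$ thresholds, which is exactly the dimension of the achievable set. The result is then carried over to networks (Proposition~2) and to sequential testing of two hypotheses (Proposition~3), in both cases for conditionally independent and tie-free observations.

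The idea of applying the Borsuk--Ulam theorem to the exchange of the two ends of a chord appears in \cite{Barba,Dobbins}, where it is shown that every point of a $2d$-dimensional polytope is the midpoint of two points in its $d$-dimensional faces. That theorem does not yield LRTs, since such a face can pool two decisions over a whole range of likelihood ratios. The new ingredient here is Lemma~1, which separates all pairs of decisions in both tests simultaneously.

\section{Problem Formulation and Theoretical Results}\label{sec:Main}

Consider hypotheses $\mtH_0,\ldots,\mtH_{M-1}$, under which an observation $r\in\Gamma$ has distributions $P_0,\ldots,P_{M-1}$. Let $p_j$ be the density of $P_j$ with respect to $\mu=\sum_jP_j$, and let $p(r)=(p_0(r),\ldots,p_{M-1}(r))$, which is a probability vector. It is assumed that $M\geq2$ and that the $P_j$ are linearly independent. This only excludes the case in which all the distributions are equal. In any other case, a maximal independent subfamily has at least two members, and it determines the probabilities under the remaining hypotheses.

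A decision rule with $N\geq2$ decisions is a measurable map $\phi=(\phi_1,\ldots,\phi_N)$ with $\phi_i\geq0$ and $\sum_i\phi_i=1$, where $\phi_i(r)$ is the probability of decision $i$. Its \emph{performance matrix} $Z(\phi)\in\R^{N\times M}$ has the entries
\begin{equation}\label{eq:Z}
Z_{ij}(\phi)=\int_\Gamma\phi_i\,p_j\,d\mu\,.
\end{equation}
Rules with the same performance matrix are called \emph{equivalent}. The rules form a closed, bounded and convex subset of $L^2(\mu)^N$, which is weakly compact. Hence, the set $\mtS$ of performance matrices is compact and convex. For priors $\pi_j$, costs $c_{ij}$, a weight function $w$ and a value function $v$, the behavioral risk of \cite{NBV,GV} takes the form
\begin{equation}\label{eq:risk}
f(\phi)=\sum_{i=1}^{N}\sum_{j=0}^{M-1}w\big(\pi_jZ_{ij}(\phi)\big)\,v(c_{ij})\,.
\end{equation}

Let $A\in\R^{N\times M}$ have \emph{pairwise distinct} rows $a_1,\ldots,a_N$. A \emph{single-stage LRT} based on $A$ is a rule that, almost everywhere, only uses decisions with the largest score $a_i\cdot p(r)$. The rows must be distinct for this notion to be meaningful, since every rule maximizes the scores given by $A=0$.

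More generally, an \emph{LRT} may first select a group of decisions in this way, then a subgroup, and so on. Formally, let $A^1,\ldots,A^T$ be matrices such that any two decisions $i\neq k$ have different rows in at least one of them. Let $u_{ik}=a_i^t-a_k^t$ for the first $t$ at which these rows differ. An LRT with these stages is a rule that satisfies
\begin{equation}\label{eq:LRT}
\phi_i(r)>0\;\Longrightarrow\;u_{ik}\cdot p(r)\geq0\ \text{ for all }k\neq i
\end{equation}
for almost every $r$. Successive comparisons of this kind are familiar from descriptions of extreme points \cite{Tsi,Bins}.

Since $u_{ki}=-u_{ik}\neq0$, an LRT can randomize between $i$ and $k$ only where $u_{ik}\cdot p(r)=0$. The model is called \emph{tie-free} if
\begin{equation}\label{eq:tiefree}
\mu\{r:u\cdot p(r)=0\}=0\quad\text{for all }u\in\R^M\setminus\{0\}\,.
\end{equation}
For instance, Gaussian location models with distinct means are tie-free. For $M=2$, \eqref{eq:tiefree} means that the likelihood ratio $L=p_1/p_0\in[0,\infty]$ has no atoms. The main result is as follows.

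\textit{\textbf{Proposition 1:} Let $M\geq2$ and $N\geq2$. For every decision rule $\phi$, there exist LRTs $\phi^+$ and $\phi^-$, each with at most $N-1$ stages, such that}
\begin{equation}\label{eq:main}
Z(\phi)=\tfrac12Z(\phi^+)+\tfrac12Z(\phi^-)\,.
\end{equation}

\textit{Case (a): If $M=2$, then for each of the two tests there are closed intervals $I_1,\ldots,I_N\subseteq[0,\infty]$, possibly empty, such that decision $i$ is used only when $L\in I_i$, and any two of the intervals share at most one point.}

\textit{Case (b): If the model is tie-free, then both tests are nonrandomized.}

Two lemmas are needed. The first relies on the following classical theorems.
\begin{itemize}
\item \emph{Borsuk--Ulam theorem} \cite[Thm.~2.1.1]{Mat}: Every continuous odd map from the unit sphere $\mathbb{S}^d\subset\R^{d+1}$ to $\R^d$ has a zero.
\item \emph{Transversality theorem} \cite[Ch.~2, Sec.~3]{GP}: Let $\mtX$ be a smooth manifold, $\Phi:\mtX\times\R^m\to\R^q$ a smooth submersion, and $\mtE\subseteq\R^q$ a linear subspace. Then, for almost every $e\in\R^m$, the set $\{x:\Phi(x,e)\in\mtE\}$ is either empty or a smooth submanifold of dimension $\dim\mtX-\operatorname{codim}\mtE$.
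\end{itemize}
All manifolds are without boundary. Matrices are equipped with the Frobenius inner product and norm.

\textit{\textbf{Lemma 1:} Let $M\geq2$, and let $\alpha:\R^{N\times M}\to\R^{N\times M}$ be continuous with $\alpha(-C)=\alpha(C)$. Then, there exists $C$ with $\|C\|<1$ such that each of $\alpha(C)+C$ and $\alpha(C)-C$ has pairwise distinct rows.}

\textit{Proof:} Let $d=2N-2$, let $n(A)$ denote the number of distinct rows of $A$, and define
\begin{equation*}
\rho(C)=n\big(\alpha(C)+C\big)+n\big(\alpha(C)-C\big)-2\,.
\end{equation*}
Then $0\leq\rho\leq d$. Distinct rows stay distinct under small perturbations, so the sets
\begin{equation*}
\mtU_s=\{C:\|C\|<1,\ \rho(C)\geq s\}
\end{equation*}
are open. It must be shown that $\mtU_d$ is nonempty. The following claim is proved by induction on $s=0,\ldots,d$.

\emph{Claim:} There are smooth odd functions $g_1,\ldots,g_s:\mathbb{S}^d\to\R$ whose common zero set $\mtX_s$ is a compact manifold of dimension $d-s$, and there is a linear map $B:\R^{d+1}\to\R^{N\times M}$ with $B(\mtX_s)\subseteq\mtU_s$.

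By the Borsuk--Ulam theorem, such a set $\mtX_s$ is never empty. Thus, the claim for $s=d$ proves the lemma. For $s=0$, take $\mtX_0=\mathbb{S}^d$ and $B=0$. Suppose that the claim holds for some $s<d$.

\underline{Step 1:} The map $B$ is first put in general position. For a partition $\Pi$ of $\{1,\ldots,N\}$ into $|\Pi|$ blocks, let $\mtE_\Pi$ be the subspace of matrices whose rows are equal within each block. If $2|\Pi|=s+2$, then
\begin{equation}\label{eq:codim}
\operatorname{codim}\mtE_\Pi=M(N-|\Pi|)=\frac{M}{2}(d-s)\geq\dim\mtX_s\,.
\end{equation}
This is the only place where $M\geq2$ is used. The map $(x,B)\mapsto Bx$ is a submersion, because $x\neq0$ on $\mtX_s$. By the transversality theorem, \eqref{eq:codim} and compactness, almost every $B$ has the property that
\begin{equation}\label{eq:finite}
\{x\in\mtX_s:Bx\in\mtE_\Pi\}\ \text{is finite if }2|\Pi|=s+2\,.
\end{equation}
The maps with $B(\mtX_s)\subseteq\mtU_s$ form a nonempty open set. Fix one of them that satisfies \eqref{eq:finite}.

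\underline{Step 2:} Next, the set $\mtY=\{x\in\mtX_s:\rho(Bx)=s\}$ is split into two antipodal compact parts. For partitions with $|\Pi|+|\Pi'|=s+2$, let $\mtY(\Pi,\Pi')$ be the compact set of those $x\in\mtX_s$ for which
\begin{equation}\label{eq:Y}
\alpha(Bx)+Bx\in\mtE_\Pi\,,\qquad\alpha(Bx)-Bx\in\mtE_{\Pi'}\,.
\end{equation}
At such a point, $\rho(Bx)\geq s$ rules out any further equality of rows. Hence, $\Pi$ and $\Pi'$ are determined by $x$. The sets $\mtY(\Pi,\Pi')$ are therefore pairwise disjoint, and their union is $\mtY$. Since $\alpha$ is even,
\begin{equation*}
-\mtY(\Pi,\Pi')=\mtY(\Pi',\Pi)\,.
\end{equation*}
If $\Pi=\Pi'$, then subtracting the two matrices in \eqref{eq:Y} gives $Bx\in\mtE_\Pi$. Thus, $\mtY(\Pi,\Pi)$ is finite by \eqref{eq:finite}.

For each unordered pair $\Pi\neq\Pi'$, select one of $\mtY(\Pi,\Pi')$ and $\mtY(\Pi',\Pi)$. In each set $\mtY(\Pi,\Pi)$, select one point from every antipodal pair. The union $\mtY^+$ of these finitely many selections is compact, and $\mtY$ is the disjoint union of $\mtY^+$ and $-\mtY^+$.

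\underline{Step 3:} Finally, $\mtY$ is removed by one odd equation. Choose a smooth function $\beta$ on $\mathbb{S}^d$ that equals $1$ on $\mtY^+$ and $0$ on $-\mtY^+$. For $e\in\R^{d+1}$, let
\begin{equation*}
g_{s+1}(x)=\beta(x)-\beta(-x)+e\cdot x\,.
\end{equation*}
This function is odd, and it has no zero on $\mtY$ if $\|e\|<1$. It is also a submersion as a function of $(x,e)\in\mtX_s\times\R^{d+1}$. Hence, $e$ can be chosen with $\|e\|<1$ so that $\mtX_{s+1}=\{x\in\mtX_s:g_{s+1}(x)=0\}$ is a compact manifold of dimension $d-s-1$. Since $\mtX_{s+1}$ does not meet $\mtY$, it follows that $B(\mtX_{s+1})\subseteq\mtU_{s+1}$.\hfill$\blacksquare$

The second lemma obtains an even map from a convex optimization problem. It is stated for an arbitrary compact convex set, as it is also applied to sequential rules.

\textit{\textbf{Lemma 2:} Let $M\geq2$, let $\mtS\subset\R^{N\times M}$ be compact and convex, let $Z\in\mtS$, and let $\delta>0$. Then, there exist matrices $A^+$ and $A^-$, each with pairwise distinct rows, and maximizers $X^\pm$ of $\langle A^\pm,\cdot\rangle$ over $\mtS$ such that $\|\frac12(X^++X^-)-Z\|\leq\delta$.}

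\textit{Proof:} Let $h(A)=\max_{X\in\mtS}\langle A,X\rangle$ and $\kappa=\max_{X\in\mtS}\|X\|$. The function $h$ is convex and $\kappa$-Lipschitz, and its subdifferential $\partial h(A)$ is the set of maximizers \cite[Cor.~23.5.3]{Rock}. For $\varepsilon>0$, define
\begin{equation*}
F_C(A)=h(A+C)+h(A-C)-2\langle A,Z\rangle+\varepsilon\|A\|^2.
\end{equation*}
This function is strongly convex in $A$, so it has a unique minimizer $\alpha(C)$. Since $F_{-C}=F_C$, the map $\alpha$ is even. In addition, $|F_C-F_{C'}|\leq2\kappa\|C-C'\|$ everywhere. Therefore,
\begin{align*}
\varepsilon\|\alpha(C')-\alpha(C)\|^2&\leq F_C(\alpha(C'))-F_C(\alpha(C))\\
&\leq4\kappa\|C-C'\|\,,
\end{align*}
and $\alpha$ is continuous.

Take $C$ from Lemma~1, and set $A^\pm=\alpha(C)\pm C$. By the sum rule for subdifferentials \cite[Thm.~23.8]{Rock}, the optimality of $\alpha(C)$ gives $X^\pm\in\partial h(A^\pm)$ with
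\begin{equation}\label{eq:foc}
\tfrac12(X^++X^-)-Z=-\varepsilon\,\alpha(C)\,.
\end{equation}
Since $Z\in\mtS$, the bound $h(A\pm C)\geq\langle A\pm C,Z\rangle$ holds, and so $F_C(A)\geq\varepsilon\|A\|^2$. Consequently, $\varepsilon\|\alpha(C)\|^2\leq F_C(0)\leq2\kappa$. The right-hand side of \eqref{eq:foc} thus has norm at most $\sqrt{2\kappa\varepsilon}$, which is at most $\delta$ for small $\varepsilon$.\hfill$\blacksquare$

\textit{Proof of Proposition 1:} For every rule $\psi$,
\begin{equation*}
\langle A,Z(\psi)\rangle=\int_\Gamma\sum_i\psi_i\,(a_i\cdot p)\,d\mu\,.
\end{equation*}
Hence, if $A$ has distinct rows, every maximizer of $\langle A,\cdot\rangle$ over $\mtS$ is the performance matrix of a single-stage LRT. By Lemma~2, there are two sequences of single-stage LRTs whose average performance converges to $Z(\phi)$. It suffices to show that every sequence $\psi^{(m)}$ of single-stage LRTs has a subsequence that converges weakly to an LRT with at most $N-1$ stages. Applying this to the two sequences in turn gives \eqref{eq:main}, because \eqref{eq:Z} is weakly continuous.

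Let $A^{(m)}$ be the matrix of $\psi^{(m)}$, and pass to a subsequence that converges weakly to a rule $\psi$. The stages are built by refining a partition of the decisions, starting from a single block. Suppose that some block has two or more elements. From each row of $A^{(m)}$, subtract the row with the smallest index in the same block. The resulting matrix is nonzero, since the rows of $A^{(m)}$ are distinct. Normalize it to unit norm, pass to a convergent subsequence, and take the limit as the next stage. Then, split each block according to the rows of this stage. Every block contains a zero row and some row is nonzero, so at least one block is split. After at most $N-1$ stages, all blocks are singletons.

Two decisions $i\neq k$ remain in the same block until the first stage at which their rows differ. Therefore, $u_{ik}$ is the limit of positive multiples of $a_i^{(m)}-a_k^{(m)}$. Fix $\eta>0$, and let $G=\{r:u_{ik}\cdot p(r)\leq-\eta\}$. Since $p$ is bounded, $(a_i^{(m)}-a_k^{(m)})\cdot p<0$ throughout $G$ for all large $m$. Hence, $\int_G\psi_i^{(m)}d\mu=0$ for those $m$, and so $\int_G\psi_i\,d\mu=0$. Letting $\eta\downarrow0$ proves \eqref{eq:LRT} for $\psi$.

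\underline{Case (a):} Write $p=(1-q,q)$, where $q=L/(1+L)$ increases with $L$. Each $u_{ik}\cdot p$ is an affine function of $q$ that is not identically zero. The inequalities in \eqref{eq:LRT} therefore define a closed interval $I_i$. A common point of $I_i$ and $I_k$ is a zero of $u_{ik}\cdot p$, and there is at most one such zero.

\underline{Case (b):} If $\phi_i^\pm(r)$ and $\phi_k^\pm(r)$ are both positive, then $u_{ik}\cdot p(r)=0$ for the corresponding test. By \eqref{eq:tiefree}, this occurs only on a null set.\hfill$\blacksquare$

By Proposition~1, nothing is lost by restricting attention to fair choices between two LRTs whenever the objective and the constraints depend only on $Z(\phi)$. In particular, if $w$ is continuous, then \eqref{eq:risk} has a minimizer of this form. For $M=2$ in a tie-free model, the optimization is over two orderings of the decisions and $2N-2$ thresholds.

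\textit{\textbf{Remark 1:} One LRT is not sufficient, and the fair coin cannot be replaced by a biased one.}

To see this, take any model, let $N=2$, and let $\phi\equiv(\frac12,\frac12)$. Suppose that $\lambda\phi^++(1-\lambda)\phi^-$ is equivalent to $\phi$, where $\phi^\pm$ are LRTs and $\lambda\in[0,1]$. Let $y^\pm$ be the first row of $Z(\phi^\pm)$ minus its second row, so that $\lambda y^+=-(1-\lambda)y^-$. If $u$ is the vector $u_{12}$ of $\phi^+$, then $u\cdot y^+=\int|u\cdot p|\,d\mu>0$, whereas $|u\cdot y^-|\leq\int|u\cdot p|\,d\mu$. Hence, $\lambda\leq1-\lambda$. The symmetric argument gives $\lambda=\frac12$.

\textit{\textbf{Remark 2:} Pairs of single-stage LRTs approximate every performance matrix arbitrarily well, but exact equality can require more than one stage when $M=N=3$.}

The first statement was obtained in the proof above. For the second, let $\Gamma$ be the probability simplex in $\R^3$, let $\mu$ be uniform with total mass $3$, and let $p(r)=r$. Consider the rule that decides $1$ if $p_0>p_1+p_2$, and otherwise decides $2$ or $3$ according to whether $p_1>p_2$. Any equivalent rule $\psi$ maximizes $\int\psi_1(p_0-p_1-p_2)\,d\mu$ and, subject to this, maximizes $\int\psi_2(p_1-p_2)\,d\mu$. It therefore equals the given rule almost everywhere. As that rule is nonrandomized, both tests in \eqref{eq:main} must equal it as well. A single stage would require $a_1-a_2$ and $a_1-a_3$ to be multiples of $(1,-1,-1)$, and $a_2-a_3$ to be a nonzero multiple of $(0,1,-1)$. This is impossible.

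Next, consider a feedforward network in which agents $1,\ldots,K$ act in turn. Each agent sees its own observation and the decisions of a fixed subset of the earlier agents, and it selects a decision from a finite set. Thus, it has one \emph{local rule} for each value of the decisions that it receives. A fixed and possibly randomized fusion rule converts the $K$ decisions into a final decision. Parallel, tandem and tree networks are special cases.

\textit{\textbf{Proposition 2:} Suppose that the observations are independent given the hypothesis, that each of them satisfies \eqref{eq:tiefree} for the $M\geq2$ hypotheses, and that the agents and the fusion rule randomize independently. Let arbitrary local rules be given.}

\textit{Case (a): The joint distribution of all the decisions under each hypothesis can be reproduced with every agent using one fair coin to select between two nonrandomized LRTs, which may depend on the decisions that it receives.}

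\textit{Case (b): If the final decision is binary, then its distribution under each hypothesis can be reproduced with all local rules being nonrandomized LRTs, except for at most one. The exceptional rule is a fair choice between two nonrandomized LRTs.}

\textit{Proof:} \underline{Case (a):} Under $\mtH_j$, the probability of a list of $K$ decisions is a product of $K$ entries, one for each agent. Each entry is taken from column $j$ of the performance matrix of a local rule. Hence, it is enough to apply Proposition~1 to every local rule. An agent uses only one local rule in each run, so it needs only one coin.

\underline{Case (b):} Consider first a local performance matrix $Z$ that is not an extreme point of its achievable set $\mtS$. It is claimed that there is a matrix $D\neq0$, vanishing outside column $0$, such that $Z+sD\in\mtS$ for all small $|s|$. Indeed, $Z$ is attained by the average $\phi$ of two rules that differ on a set of positive measure. Hence, there are $i\neq k$, $\eta>0$ and a set $G$ with $\mu(G)>0$ on which $\phi_i,\phi_k\geq\eta$. The set
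\begin{equation*}
\Big\{\int_G\theta\,p\,d\mu\;:\;|\theta|\leq\eta\Big\}\subset\R^M
\end{equation*}
is convex and symmetric. It is not orthogonal to any $u\neq0$, as is seen from \eqref{eq:tiefree} by taking $\theta=\eta\operatorname{sign}(u\cdot p)$. It therefore contains all small multiples of $(1,0,\ldots,0)$. Replacing $(\phi_i,\phi_k)$ by $(\phi_i+\theta,\phi_k-\theta)$ on $G$ proves the claim.

Each local performance matrix lies in the relative interior of a unique face of its achievable set \cite[Thm.~18.2]{Rock}. Among all collections of local rules that give the required final distributions, choose one that minimizes the sum of the dimensions of these faces. Suppose that two of its matrices, $Z$ and $Z'$, are not extreme, and let $D$ and $D'$ be as in the claim. These directions are parallel to the respective faces. Replace the two matrices by $Z+sD$ and $Z'+tD'$. The final distribution is unchanged under $\mtH_j$ for $j\neq0$. By the product formula in Case~(a), the probability of one of the two final decisions under $\mtH_0$ changes by
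\begin{equation}\label{eq:bilinear}
as+bt+cst
\end{equation}
for some constants $a$, $b$ and $c$.

The zero set of \eqref{eq:bilinear} contains an unbounded continuous path that starts at $(0,0)$. If $b=0$, take the $t$-axis. Otherwise, take $t=-as/(b+cs)$, with $s$ ranging over a half-line from $0$ on which $b+cs\neq0$. Since both faces are compact, there is a first point of this path at which one of the matrices reaches the relative boundary of its face. At that point, both matrices are achievable and the final distributions are unchanged, but the sum of the dimensions is smaller. This is a contradiction.

Hence, at most one local matrix is not extreme. Apply Proposition~1 to all the local rules. At an extreme point, \eqref{eq:main} forces $Z(\phi^+)=Z(\phi)$, so a single nonrandomized LRT suffices there.\hfill$\blacksquare$

The restriction to a binary final decision in Case~(b) cannot be removed, as shown in Section~\ref{sec:Ex2}.

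Finally, consider sequential testing of two hypotheses from observations $r_1,r_2,\ldots$, and let $L_t$ be the likelihood ratio of the first $t$ observations. A sequential rule may use the entire past and may randomize at every step. It stops at a time $\tau\in\{1,2,\ldots,\infty\}$ and, if $\tau<\infty$, announces a decision $i\in\{1,\ldots,J\}$. An \emph{interval test} is specified by open intervals $I_{t,i}\subseteq(0,\infty)$, possibly empty, that are disjoint for each fixed $t$. It stops at the first $t$ for which $L_t$ lies in some $I_{t,i}$, and it announces that $i$.

Classical results on generalized sequential probability ratio tests concern improving the error probabilities and the sample size of a given rule \cite{KW}. For a nonmonotone criterion, the distribution of the outcome must instead be matched exactly. Here each pair $(t,i)$ acts as a separate decision, so it is essential that Lemma~2 places no bound on $N$.

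\textit{\textbf{Proposition 3:} Suppose that the observations are independent under each of the two hypotheses, that the two distributions of each observation are mutually absolutely continuous, and that $L_1$ has no atoms. Then, for every sequential rule, there are two interval tests such that a fair choice between them, made before the first observation, gives the same probability of stopping at time $t$ with decision $i$, for all $t$ and $i$ and under both hypotheses.}

\textit{Proof:} Fix a horizon $T\geq2$, and force the given rule to stop at time $T$ if it has not stopped earlier. Append to each observation an independent Gaussian variable with unit variance and mean $j/T$ under $\mtH_j$. The given rule ignores these variables. The augmented likelihood ratio is a product $\tilde L_t=\Lambda_1\cdots\Lambda_t$ of independent factors. Under $\mtH_0$, each factor has mean one and a positive density on $(0,\infty)$.

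A rule with horizon $T$ is described by nonnegative functions $\phi_{t,i}$ that sum to one, where $\phi_{t,i}$ is the conditional probability of outcome $(t,i)$ and depends only on the first $t$ augmented observations. By weak compactness, the matrices with entries $\E_j\phi_{t,i}$ form a compact convex subset of $\R^{TJ\times2}$. For a matrix $A$ with distinct rows,
\begin{equation}\label{eq:seq}
\langle A,Z\rangle=\sum_{t,i}\E_0\big[\phi_{t,i}\,b_{t,i}(\tilde L_t)\big],
\end{equation}
where the affine functions $b_{t,i}(x)=A_{(t,i),0}+A_{(t,i),1}\,x$ are pairwise distinct. It is first shown that every maximizer of \eqref{eq:seq} is almost surely an interval test in $\tilde L_t$.

Let $V_T=\max_ib_{T,i}$ and, for $t<T$, define
\begin{align*}
W_t(x)&=\E_0V_{t+1}(x\Lambda_{t+1})\,,\\
V_t&=\max\{W_t,b_{t,1},\ldots,b_{t,J}\}\,.
\end{align*}
These are finite convex functions on $(0,\infty)$. Each $W_t$ is either strictly convex or equal to $b_{s,i}$ for some $s>t$ and some $i$. This follows by backward induction. If $W_t$ is affine on an interval $[x,y]$ with $x<y$, then $V_{t+1}$ is affine on $[\lambda x,\lambda y]$ for almost every $\lambda>0$. Hence, $V_{t+1}$ is affine on $(0,\infty)$, and $W_t=V_{t+1}$. On some interval, $V_{t+1}$ coincides with one of the finitely many functions whose maximum it is. That function is either some $b_{t+1,i}$, or it is $W_{t+1}$, which is then not strictly convex and equals a later $b_{s,i}$ by the induction hypothesis. Affine functions that agree on an interval are equal, which completes the induction.

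It follows that any two of $W_t,b_{t,1},\ldots,b_{t,J}$ agree at no more than two points. Let $\chi_t=1-\sum_{s\leq t}\sum_i\phi_{s,i}$ be the conditional probability of continuing beyond $t$. By telescoping, \eqref{eq:seq} equals
\begin{align*}
\E_0V_1(\tilde L_1)&-\sum_{t,i}\E_0\big[\phi_{t,i}\,(V_t-b_{t,i})(\tilde L_t)\big]\\
&-\sum_{t<T}\E_0\big[\chi_t\,(V_t-W_t)(\tilde L_t)\big].
\end{align*}
The subtracted terms are nonnegative, and they all vanish for a rule that always takes an action attaining $V_t$. They must therefore vanish for every maximizer. Since $\tilde L_t$ has no atoms, a maximizer that reaches time $t$ almost surely stops with decision $i$ exactly when $\tilde L_t\in\{x:V_t(x)\leq b_{t,i}(x)\}$. These sets are intervals, because $V_t$ is convex, and their interiors are disjoint. By absolute continuity, the same description holds under $\mtH_1$.

Lemma~2 with $\delta=1/T$ now gives two interval tests in $\tilde L_t$ whose average outcome probabilities are within $1/T$ of the required ones for all $t<T$. By a diagonal argument, there is a subsequence $T\to\infty$ along which the endpoints of all the intervals of both tests converge in $[0,\infty]$; an empty interval is given equal endpoints. The limiting open intervals are disjoint for each $t$, so they define two interval tests in $L_t$.

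Under $\mtH_j$, write the appended variables as $\xi_s+j/T$, with standard Gaussian $\xi_s$. For fixed $t$,
\begin{equation*}
\tilde L_t=L_t\exp\bigg(\frac1T\sum_{s\leq t}\xi_s+\frac{(2j-1)\,t}{2T^2}\bigg)\longrightarrow L_t\,.
\end{equation*}
By independence, $L_t$ has no atoms, so it almost surely avoids the limiting endpoints. Hence, for each test, the indicator of every outcome $(t,i)$ converges almost surely to the corresponding indicator for the limiting test. The result follows from bounded convergence.\hfill$\blacksquare$

\section{Examples and Conclusions}\label{sec:Examples}

Two examples with exact solutions are given below. Both use positive priors and the weight function $w(x)=x^2$. If the perceived costs $v_i=v(c_{ij})$ under $\mtH_j$ are positive, then the contribution of that hypothesis to \eqref{eq:risk} is proportional to $\sum_iv_iq_i^2$, where $q$ is the distribution of the decision. Over all probability vectors, this sum has the unique minimizer
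\begin{equation}\label{eq:ideal}
q_i=\frac{1/v_i}{\sum_k1/v_k}\,.
\end{equation}

\subsection{Example 1: Three-Level Confidence Reports}\label{sec:Ex1}

Let $r\in[0,1]$ have Lebesgue density $1$ under $\mtH_0$ and $2r$ under $\mtH_1$, so that $L=2r$. Let $N=3$, with perceived costs $(1,1,1)$ under $\mtH_0$ and $(6,3,2)$ under $\mtH_1$. By \eqref{eq:ideal}, the ideal distributions of the report are $(\frac13,\frac13,\frac13)$ and $(\frac16,\frac13,\frac12)$, respectively. No single LRT attains both, since an LRT with the first distribution gives a permutation of $(\frac19,\frac39,\frac59)$ under $\mtH_1$.

Now let $\gamma=1/\sqrt{18}$, and let $\phi^\pm$ report $1$, $2$ and $3$ in increasing order of $r$, with thresholds at $\frac13\pm\gamma$ and $\frac23\pm\gamma$. For a fair choice between $\phi^+$ and $\phi^-$, the cumulative probabilities are $\frac13$ and $\frac23$ under $\mtH_0$. Under $\mtH_1$, they are $\frac19+\gamma^2=\frac16$ and $\frac49+\gamma^2=\frac12$. This rule is therefore optimal, and it has the form given by Proposition~1.

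\subsection{Example 2: A Network with Three Final Decisions}\label{sec:Ex2}

Consider $K\geq2$ agents in parallel that satisfy the assumptions of Proposition~2 and send one bit each. The fusion rule selects two distinct agents uniformly at random and outputs the sum of their bits. Let the perceived costs of the outputs $0$, $1$ and $2$ be $(2,1,2)$ under every hypothesis. By \eqref{eq:ideal}, the ideal output distribution is $(\frac14,\frac12,\frac14)$. It is attained when all agents send independent fair bits, so every optimal design attains it.

Fix a hypothesis, and let $x_k$ be the probability that agent $k$ sends $1$ in an optimal design. The mean of the output and the probability of output $2$ give
\begin{equation*}
\sum_kx_k=\frac K2\,,\qquad\sum_{k\neq l}x_kx_l=\frac{K(K-1)}{4}\,.
\end{equation*}
These equations imply $\sum_k(x_k-\frac12)^2=0$. Thus, every agent must send $1$ with probability $\frac12$ under every hypothesis. By the argument for Remark~1, no agent can do so with a single LRT. Hence, all $K$ coins in Proposition~2-Case~(a) are needed in this network, whereas one coin is sufficient whenever the final decision is binary.

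In conclusion, the two-LRT structure found in \cite{GV} does not depend on the achievable set being planar. With LRTs defined as in \eqref{eq:LRT}, it holds for every finite number of distinct simple hypotheses and decisions. The proofs establish existence only. Whether the two tests can be computed in polynomial time, even for two hypotheses and a finite observation space, is left open.

\end{document}
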